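# Abstain Only When in Doubt: The Price of Discretion in Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstention can deter manipulation of a classifier, provided that agents believe the principal will abstain. Prior work secures this belief by letting the principal commit to an abstention rule. We ask what is lost when the classifier is fixed but abstention is discretionary, so that the principal abstains only when its posterior warrants it. For quadratic manipulation costs, abstention cost $c\le 1/2$, and every full-dimensional convex positive region, we determine the exact worst-case ratio of the best equilibrium loss to the Stackelberg loss. The ratio is $1$ for thresholds on the line, $1/(1-c)$ for bounded intervals, $1/c$ for linear classifiers in two or more dimensions, and infinite for all other nonconstant classifiers of this kind. We also determine the ratio against randomized commitment. The upper bounds hold under an equilibrium refinement, and the lower bounds hold for all equilibria.

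## 1 Introduction

Automated decisions about loans, accounts and suspicious software often involve two steps. A deployed model makes a prediction, and an operator decides whether to act on it or set the case aside. The model can be published and audited. The second step is harder to promise in advance, because an operator who is confident in a prediction has no reason to pay for a review.

Strategic classification [2] usually assumes that the principal commits to its whole policy. Alkarmi, Huang and Liu [1] added abstention [3] to this Stackelberg game. They showed that optimal abstention for a fixed classifier never hurts and can deter manipulation. Later work on abstention also fixes the rule in advance [4,5], as does work on randomized [6] and non-linear [7] classifiers. Other timings and stability notions have been studied for parametric predictors without abstention [8,9,10].

Economists have long asked when commitment matters. In persuasion with hard evidence it often has no value, as Glazer and Rubinstein discovered [11,12]. With costly misreporting it typically has value [13], although a receiver with two actions can replace it by garbling the messages [14]. These are the closest results we know. None of them gives the loss from dropping commitment in the model of [1].

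In this paper we ask whether the threat to abstain is credible. We call the worst-case ratio between the best equilibrium loss and the commitment loss the *price of discretion*. We establish three findings.

1. For a threshold classifier on the line, some equilibrium is at least as good as the optimal rule of [1]. No monotonicity or smoothness of the distribution is needed.
2. This fails in every higher dimension. A vanishing fraction of qualified agents can make deterrence unravel, even for a classifier that is perfect on honest data.
3. The price is given by the following table, for every full-dimensional convex positive region other than the whole space.

| Positive region | Deterministic commitment, as in [1] | Randomized commitment |
|---|---|---|
| half-line, $d=1$ | $1$ | $1/c$ |
| bounded interval, $d=1$ | $1/(1-c)$ | $\infty$ |
| half-space, $d\ge2$ | $1/c$ | $1/c$ |
| any other, $d\ge2$ | $\infty$ | $\infty$ |

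Section 2 sets up the game and Section 3 constructs equilibria. Sections 4 and 5 treat one and several dimensions. The longer proofs are in the appendix.

## 2 Problem Formulation

An agent has a type $x\in\mathbb R^d$ with law $\mu$ and a label $y\in\{0,1\}$ with $\eta(x)=\Pr(y=1\mid x)$. We write $\mathcal D$ for the joint law. The classifier is $f=\mathbf 1_P$, where $P\ne\mathbb R^d$ is closed and convex with nonempty interior. A wrong decision costs $1$ and abstention costs $c\in(0,1/2]$.

The gain from approving a type instead of abstaining is
$$w(x)=\eta(x)-(1-c).$$
A type is *strong* if $w(x)>0$ and *doubtful* otherwise. Our only assumption on $\mathcal D$ is that **all types outside $P$ are doubtful**. It holds if $f$ is the Bayes classifier or is more lenient.

An abstention function $r:\mathbb R^d\to[0,1]$ gives the probability that the prediction is accepted. Put $a=fr$ and $K=1/\sqrt\gamma$, where $\gamma>0$ scales the manipulation cost. The agent chooses a report $z$, possibly at random but independently of $y$ given $x$, to attain
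$$U(x)=\sup_z\,[a(z)-k(x,z)],\qquad k(x,z)=\|x-z\|^2/K^2 .$$
The principal's loss is
$$L=\mathbb E\big[r(z)\mathbf 1_{f(z)\ne y}+c(1-r(z))\big].$$

An agent is *admitted* if $a(z)>0$, and $S$ denotes this event. Agents with $U(x)>0$ are admitted. Agents who are not admitted report truthfully.

Let $L_{\rm det}$ be the infimum of $L$ over $\{0,1\}$-valued $r$ and best responses to $r$. This is the problem of [1] for a fixed classifier, with ties broken in the principal's favor. Let $L_{\rm rand}\le L_{\rm det}$ be the infimum over all $r$.

**Definition 2.1.** An *equilibrium* consists of $r$ and a best response to $r$, such that $r$ minimizes $L$ when the response is held fixed. It is *justified* if every $z\in P$ with $r(z)<1$ is a best response for some point in the support of the doubtful types.

The refinement is in the spirit of the D1 criterion [15]. The principal may hesitate at a report, even an unused one, only if a doubtful type is willing to send it.

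Reports outside $P$ are truthful, so we may take $r=\mathbf 1_{\eta\le c}$ there. At $z\in P$ the conditional loss is $c-r(z)\mathbb E[w(x)\mid z]$. The principal's equilibrium condition is therefore Chow's rule: almost surely,
$$a(z)>0\Rightarrow \mathbb E[w(x)\mid z]\ge0,\qquad a(z)<1\Rightarrow \mathbb E[w(x)\mid z]\le0. \tag{1}$$
In particular, the principal randomizes on observed reports only when indifferent.

**Definition 2.2.** The *price of discretion* $\rho_{\rm det}(P)$ is the infimum of the $\rho$ such that, for all $\mathcal D$ and $\gamma$, some equilibrium has $L\le\rho L_{\rm det}$. We define $\rho_{\rm rand}(P)\ge\rho_{\rm det}(P)$ in the same way.

## 3 Discretionary Abstention for a Fixed Classifier

### 3.1 Principal's Loss in Equilibrium

The least loss on an agent who is not admitted is $\beta(x)$, where $\beta=c$ on $P$ and $\beta=\min(c,\eta)$ elsewhere. The optimal loss against non-strategic agents is $L_0=\mathbb E\min(1-\eta,\beta)$.

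Put $h=(1-\eta-\beta)_+$, so that $h=w_-$ on $P$. Since $(\beta-1+\eta)_+=w_+$ everywhere,
$$\Lambda(S):=\mathbb E[(1-\eta)\mathbf 1_S+\beta\mathbf 1_{S^c}]=L_0+\mathbb E[h\mathbf 1_S]+\mathbb E[w_+\mathbf 1_{S^c}]. \tag{2}$$

**Lemma 3.1.**

1. $L_{\rm rand}\ge L_0$.
2. A deterministic rule has $L\ge\Lambda(S)$, with equality if $r=\mathbf 1_{\eta\le c}$ outside $P$.
3. In equilibrium, almost all strong agents are admitted, $\mathbb E[w\mathbf 1_{0<a<1}]=0$, $\mathbb E[w\mathbf 1_S]\ge0$, and $L=\Lambda(S)=L_0+\mathbb E[h\mathbf 1_S]$.

*Proof.* Given $(x,z)$, the loss is a mixture of $1-\eta$ and $c$ if $z\in P$. Otherwise $z=x$ and it is a mixture of $\eta$ and $c$. This gives the first two claims.

On $S^c$ we have $z=x$, so (1) gives $w(x)\le0$ there. The two statements about $w$ follow by integrating (1). On $S$, condition (1) shows that $c-a(z)\mathbb E[w\mid z]=\mathbb E[1-\eta\mid z]$. ∎

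The next result extends [1, Theorem 3.1] to a principal who cannot commit.

**Theorem 3.2.** Every equilibrium satisfies
$$L\le L_{\rm no\_abstention}\qquad\text{and}\qquad L\le L_0+\frac{\mathbb E w_+}{1-c}.$$
Here $L_{\rm no\_abstention}$ is the loss of $r\equiv1$ when all agents within distance $K$ of $P$ obtain approval.

*Proof.* Let $S'=\{\operatorname{dist}(x,P)\le K\}\supseteq S$. Then $L\le\Lambda(S')\le L_{\rm no\_abstention}$.

We have $h=w_-$ unless $x\notin P$ and $\eta<c$. In that case $(1-c)h=(1-c)(1-2\eta)\le1-c-\eta=w_-$, because $c\le1/2$. Hence $(1-c)\mathbb E[h\mathbf 1_S]\le\mathbb E[w_-\mathbf 1_S]\le\mathbb Ew_+$. ∎

### 3.2 Constructing Equilibria

By Lemma 3.1, a good equilibrium is one that keeps doubtful types out. The following geometric condition allows us to do so.

**Lemma 3.3.** Let $\mu$ have finite support. Call a set $F$ of doubtful types a *fence* if, for every strong type $p$ and every $z\in P$ with $\operatorname{dist}(z,F)<K$, there is $z'\in P$ such that
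$$\langle z'-z,\;p-n\rangle>0\quad\text{for all }n\in F\text{ nearest to }z.$$
If $F$ is a fence, some justified equilibrium admits no agent of $F$. In it, $r\le k(n,\cdot)$ on $P$ for all $n\in F$.

**Lemma 3.4.** Let $\mathcal D_m$ be obtained by replacing $\mu$ with the empirical law of the first $m$ points of an i.i.d. sample, keeping $\eta$. Almost surely:

1. $L_0(\mathcal D_m)\to L_0(\mathcal D)$ and $\limsup L_{\rm det}(\mathcal D_m)\le L_{\rm det}(\mathcal D)$.
2. If the $\mathcal D_m$ have justified equilibria with losses $L_m$, then $\mathcal D$ has one with loss at most $\liminf L_m$.

The empty set is a fence, so justified equilibria always exist.

### 3.3 Linear Classifiers

**Theorem 3.5.** Let $P$ be a half-space in any dimension, and suppose $1-\eta\le M$ on $P$. Some justified equilibrium has $L\le\max(1,M/c)\,L_0$. In particular, $\rho_{\rm rand}(P)\le1/c$.

*Proof.* By Lemma 3.4 we may assume finite support. Let $P=\{x_1\ge0\}$. The types outside $P$ form a fence, with $z'=z+e_1$. The resulting equilibrium has $L\le\Lambda(\{x\in P\})$. On $P$ we have $1-\eta\le\max(1,M/c)\min(1-\eta,c)$. ∎

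## 4 Case Study: One-Dimensional Features

Consider first the example of [1], with $x\sim\mathrm{Unif}[-2,2]$, $y=f(x)=\mathbf 1_{x\ge0}$ and $K\le2$. Set $r(z)=\min(1,z^2/K^2)$ for $z\ge0$. Types in $[0,K]$ report $K$, and all others are truthful. This is an equilibrium with zero loss, justified by the type $0$. Thus the deterrent threshold $K$ found in [1] is credible.

For other distributions, optimal commitment may abstain on strong agents, which no equilibrium can do. Nevertheless its loss can be matched.

**Theorem 4.1.** Let $d=1$. If $P$ is a half-line, some justified equilibrium has $L\le L_{\rm det}$. If $P$ is a bounded interval, some justified equilibrium has $L\le L_{\rm det}/(1-c)$.

The idea is that optimal commitment leaves strong agents out only if enough doubtful agents lie next to them. We group the two kinds into disjoint intervals on which $w$ averages to zero. Admitting such an interval costs exactly as much as abstaining on it, and on the line this can be done without attracting anyone else.

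**Proposition 4.2.** A half-line has $\rho_{\rm det}=1$ and $\rho_{\rm rand}=1/c$. A bounded interval has $\rho_{\rm det}=1/(1-c)$ and $\rho_{\rm rand}=\infty$. For $c<1/2$, there may be no equilibrium with deterministic $r$, even on a half-line.

## 5 Multi-Dimensional Features

**Theorem 5.1.** Let $d\ge2$.

1. Suppose $P$ is not a half-space. There are $\gamma,\delta_0>0$ such that, for each $\varepsilon\in(0,1/4]$, some distribution with a feature density and with $y=f(x)$ has $L_{\rm det}\le c\varepsilon$, while every equilibrium has $L\ge\delta_0$.
2. Suppose $P$ is a half-space and $M\in(c,1]$. There is $\gamma$ such that, for all small $\delta>0$, some distribution with $1-\eta\le M$ on $P$ and $\eta=0$ outside $P$ has $L_{\rm det}\le c\delta(1+\delta)$, while every equilibrium has $L\ge M\delta$.

Together with Theorem 3.5, this completes the table. Taking $M=1/2$ also shows that the price is exactly $1/(2c)$ when the linear classifier is required to be Bayes optimal.

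To see the mechanism, note that a report $z$ attracts the types in a ball of radius $K\sqrt{a(z)}$. Under commitment, the principal approves a union $Q$ of balls of radius $K$ and abstains on a few strong agents outside $Q$. Under discretion it must admit those agents. Their balls must then reach a doubtful type, since otherwise the principal has no reason to hesitate.

In two or more dimensions, such balls can be forced to overlap $Q$. They then draw in strong agents from $Q$, and (1) requires a proportional mass of doubtful agents to follow. That mass does not shrink with the number of agents who started the process.

## 6 Conclusion

We have determined how much of the value of abstention rests on commitment. Discretionary abstention never hurts. It matches deterministic commitment for thresholds on the line, and in higher dimensions its price is finite, among convex positive regions, only for half-spaces.

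The positive results select a favorable equilibrium and assume a common quadratic cost. Non-convex positive regions and heterogeneous costs remain open.

## References

1. Alkarmi, L., Huang, Z., Liu, M.: When in doubt, abstain: The impact of abstention on strategic classification. arXiv:2510.13327 (2025)
2. Hardt, M., Megiddo, N., Papadimitriou, C., Wootters, M.: Strategic classification. ITCS (2016)
3. Chow, C.K.: On optimum recognition error and reject tradeoff. IEEE Trans. Inf. Theory 16 (1970)
4. Huang, Z., Alkarmi, L., Liu, M.: Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202 (2026)
5. Gaikwad, M.: Information design against gaming and learning adversaries. arXiv:2609.31643 (2026)
6. Braverman, M., Garg, S.: The role of randomness and noise in strategic classification. FORC (2020)
7. Trachtenberg, B., Rosenfeld, N.: Strategic classification with non-linear classifiers. NeurIPS (2025)
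8. Brückner, M., Kanzow, C., Scheffer, T.: Static prediction games for adversarial learning problems. JMLR 13 (2012)
9. Perdomo, J., Zrnic, T., Mendler-Dünner, C., Hardt, M.: Performative prediction. ICML (2020)
10. Zrnic, T., Mazumdar, E., Sastry, S., Jordan, M.: Who leads and who follows in strategic classification? NeurIPS (2021)
11. Glazer, J., Rubinstein, A.: On optimal rules of persuasion. Econometrica 72 (2004)
12. Hart, S., Kremer, I., Perry, M.: Evidence games: Truth and commitment. Am. Econ. Rev. 107 (2017)
13. Frankel, A., Kartik, N.: Improving information from manipulable data. J. Eur. Econ. Assoc. 20 (2022)
14. Whitmeyer, M.: Bayesian elicitation. arXiv:1902.00976 (2019)
15. Cho, I.-K., Kreps, D.: Signaling games and stable equilibria. Q. J. Econ. 102 (1987)
16. Manelli, A.: Cheap talk and sequential equilibria in signaling games. Econometrica 64 (1996)

## A Supplementaries of Section 3

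When $\mu$ has finite support, a *type* is a point of the support, and its *weight* is $W(x)=\mu(\{x\})w(x)$.

### A.1 Proof of Lemma 3.3

We use an Arrow–Debreu price argument in which strong types demand doubtful types to pool with. Let $T$ be the set of doubtful types outside $F$. For $u\in[0,2]^T$, put $u_n=0$ for $n\in F$ and
$$r_u(z)=\min\Big\{1,\ \min_{n\in T\cup F}[u_n+k(n,z)]\Big\},\qquad z\in P. \tag{3}$$

For a strong type $p$, the function $r_u-k(p,\cdot)$ is positive at $p\in P$. Its maximizers over $P$ therefore exist and lie within distance $K$ of $p$. Define $J_p(u)\subseteq T\cup\{*\}$ as follows:

- $*\in J_p(u)$ if $r_u(z)=1$ at some maximizer $z$;
- $n\in J_p(u)$ if $r_u(z)=u_n+k(n,z)$ at some maximizer $z$.

We call such a maximizer a *witness*. By continuity and compactness, $J_p$ has a closed graph.

It is also nonempty. Otherwise, at a maximizer $z$, the minimum in (3) is attained only by the members of $F$ nearest to $z$, and $\operatorname{dist}(z,F)<K$. The function $k(n,\cdot)-k(p,\cdot)$ is affine with gradient $2(p-n)/K^2$. A small step from $z$ toward $z'$ stays in $P$ and strictly increases $r_u-k(p,\cdot)$, a contradiction.

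Let each $p$ choose a probability vector $\lambda_p$ on $J_p(u)$, and put $q_n=\sum_pW(p)\lambda_p(n)$. Let each $u_n$ maximize $u_n(q_n-|W(n)|)$ over $[0,2]$. Kakutani's theorem gives a simultaneous solution. If $q_n>|W(n)|$, then $u_n=2$, so $n$ lies in no $J_p(u)$ and $q_n=0$, which is absurd. Thus $q_n\le|W(n)|$, with equality when $u_n>0$.

Take $r=r_u$ on $P$ and assign reports as follows.

- A fraction $\lambda_p(j)$ of type $p$ reports a witness for $j$.
- If $j=n\in T$, it is joined by agents of type $n$ of total weight $-W(p)\lambda_p(n)$.
- Types in $T$ of weight zero play any best response.
- All remaining doubtful agents, including all of $F$, report truthfully.

By (3), no report gives type $n$ more than $u_n$. Pooled agents obtain exactly $u_n$. Agents in the last group have $u_n=0$, so they best respond and have $a(n)=0$.

The weight at any report consists of cancelling pairs, positive terms that occur only where $a=1$, and nonpositive terms that occur only where $a=0$. This proves (1). Finally, if $r(z)<1$, a type $n$ attaining the minimum in (3) obtains $u_n$ from $z$. So the equilibrium is justified. ∎

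### A.2 Proof of Lemma 3.4

Part 1 is the strong law of large numbers, applied to $\min(1-\eta,\beta)$ and to a countable minimizing sequence for $L_{\rm det}(\mathcal D)$. Almost surely, the empirical laws of $(x,\eta(x))$ also converge weakly, and every doubtful sample point lies in the support $N$ of the doubtful types. For part 2 we take a limit of finite signaling games, as in [16].

In a justified equilibrium of $\mathcal D_m$, the function $r_m$ has the form (3) on $P$ with $u_n=U_m(n)$. It is therefore $2/K$-Lipschitz on $P$. Pass to a subsequence along which $L_m$ tends to its lower limit and $r_m\to r$ locally uniformly on $P$. Set $r=\mathbf 1_{\eta\le c}$ outside $P$. Then $U_m\to U$ locally uniformly.

Since $\|x-z\|\le K$, the laws of $(x,\eta(x),z,a_m(z))$ are tight. Let $(x,e,z,t)$ have a subsequential limit law. Then $e=\eta(x)$ almost surely.

*Agents.* On the support of the limit we have $t-k(x,z)=U(x)$. Moreover, either $z\in P$ and $t=r(z)$, or $z=x$ and $t=0$. In the second case $0\le a(x)\le U(x)=0$. So $t=a(z)$ in both cases, and agents best respond.

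*Principal.* Condition (1) is equivalent to
$$\mathbb E[(e-1+c)\,t\,\varphi(z)]\ge0\ge\mathbb E[(e-1+c)(1-t)\varphi(z)]$$
for all bounded continuous $\varphi\ge0$. These inequalities pass to the limit.

*Justification.* If $z\in P$ and $r(z)<1$, then for large $m$ some $n_m\in N$ within distance $K$ of $z$ satisfies $r_m(z)-k(n_m,z)=U_m(n_m)$. Any limit point of $(n_m)$ justifies $z$.

*Loss.* Since $P$ is closed, $\beta$ is upper semicontinuous as a function of $(x,e)$. Hence $h\mathbf 1_{t>0}$ is lower semicontinuous in $(x,e,t)$. Lemma 3.1 and the portmanteau theorem give $L\le\liminf L_m$. ∎

## B Supplementaries of Section 4

### B.1 Proof of Theorem 4.1

By Lemma 3.4, assume finite support. By (2), randomizing over ties does not help a committed principal. There are finitely many sets of types, so an optimal deterministic rule exists. Keeping only the reports in use, we may assume that it accepts a finite set $A\subset P$ of positive reports.

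Its admitted set $S^*$ can be taken to consist of all types in $V=\{\operatorname{dist}(\cdot,A)<K\}$ and the strong types at distance exactly $K$ from $A$. Call the other types *excluded*.

If $P$ is bounded and $A=\emptyset$, then $L_{\rm det}=L_0+\mathbb Ew_+$, and Theorem 3.2 gives the claim for any justified equilibrium. In all other cases we construct one with $L\le L_{\rm det}$. When $A=\emptyset$, we may assume by symmetry that $P$ is unbounded above.

**Step 1: runs of zero weight.** This step is a discrete form of Riesz's rising sun argument. Call the components of $\mathbb R\setminus V$ *gaps*. Sweep each gap from left to right, except that when $A\neq\emptyset$ the last gap is swept from right to left. We describe a rightward sweep of a gap $J$; the other direction is symmetric.

Let $p$ be the first excluded strong type in $J$ not yet treated. Add up the weights of excluded types from $p$ onward, and stop at the first type $n$ at which the sum is nonpositive. We claim that $n$ exists and lies in $J\cap P$.

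Either $J=\mathbb R$ and $P$ is unbounded above, or $J$ has a right endpoint $e>p$ with $e+K\in A$ and $(e,e+2K)\subset V$. In both cases $p+K\in P$, and all excluded types in $[p,p+2K]$ lie in $J\cap P$. Adding $p+K$ to $A$ and admitting exactly these additional types lowers (2) by their total weight. By optimality that weight is nonpositive, which proves the claim.

All types in $[p,n]$ are excluded, because the only members of $S^*$ in $J$ are strong types at its endpoints. We call $[p,n)$ a *run* with *terminal* $n$. For some $\theta\in(0,1]$,
$$\sum_{x\in[p,n)}W(x)+\theta W(n)=0. \tag{4}$$
Continue the sweep after $n$. The runs, together with their terminals, are disjoint, lie in $P$, and contain every excluded strong type.

**Step 2: cells.** Let $F$ be the set of excluded doubtful types that lie in no run. It includes all terminals. Consider a component $I=(n_0,n_1)$ of $\mathbb R\setminus F$, whose endpoints may be infinite, and put $P_I=P\cap\bar I$. If $P_I$ is empty, all types in $I$ report truthfully. Otherwise there are two cases.

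*Case (a): $I$ has no strong type, or some $z_0\in P_I$ is at distance at least $K$ from both endpoints.*

The finite endpoints form a fence for the types in $\bar I$ and the region $P_I$. Indeed, if $z\in P_I$ and $z-n_0<K$, then $z<z_0$, the unique nearest endpoint is $n_0$, and $(z_0-z)(p-n_0)>0$ for each strong $p\in I$. The other endpoint is symmetric. Use the equilibrium of Lemma 3.3, whose proof needs only that $P_I$ is closed and convex and contains the strong types.

*Case (b): otherwise.*

Points of $A$ lie in $P$ at distance at least $K$ from $F$, so none lies in $I$. Nor does any type of $S^*$, since no point of $F$ can separate such a type from its report.

Hence every type in $I$ belongs to a run whose terminal is an endpoint of $I$. There is only one such run, because leftward runs lie to the right of $\max A$ and rightward runs lie to its left. Say the run is $[p,n_1)$.

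Omitting $n_0$ if it is infinite, set
$$r(z)=\min\{k(n_0,z),k(n_1,z)\}<1\ \text{ on }P_I,\qquad z^*=\max\Big\{\min P_I,\frac{n_0+n_1}2\Big\}.$$
The set $P_I$ is bounded below, since otherwise case (a) would apply.

For $x\in I$, the function $k(n_0,\cdot)-k(x,\cdot)$ increases and $k(n_1,\cdot)-k(x,\cdot)$ decreases. So $z^*$ is the best report in $P_I$ for every type in $I$. It gives nonnegative utility, because either $z^*$ is the midpoint of $I$ or $z^*\le p\le x<n_1$.

Let all types in $I$, and a fraction $\theta$ of type $n_1$, report $z^*$. Type $n_1$ obtains utility zero. By (4), the pool has weight zero. Every $z\in P_I$ is justified by its nearest endpoint.

**Step 3: gluing.** In both cases $r\le k(n,\cdot)$ on $P_I$ for each finite endpoint $n$. Thus $r$ vanishes on $F\cap P$, and no type outside $I$ obtains positive utility from $P_I$. Each terminal is used by at most one cell. Letting all unused agents of $F$ report truthfully, we obtain a justified equilibrium on $\mathbb R$.

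Every admitted doubtful agent belongs to $S^*$, to a run, or to the fraction $\theta$ of a terminal. Runs and terminals lie in $P$, where $h=w_-$. Summing (4) gives
$$\mathbb E[h\mathbf 1_S]\le\mathbb E[h\mathbf 1_{S^*}]+\mathbb E[w_+\mathbf 1_{(S^*)^c}]=L_{\rm det}-L_0 .$$
Lemma 3.1 completes the proof. ∎

### B.2 Proof of Proposition 4.2

The upper bounds are Theorems 3.5 and 4.1. A single unqualified atom in $P$ has $L_{\rm det}=L_0=c$, so $\rho_{\rm det}\ge1$.

Place a qualified atom of mass $1/2$ at $p\in P$ and unqualified atoms at $p\pm s$, where $0<s<K$. Every point within distance $K$ of $p$ is at distance less than $K$ from an unqualified atom. In equilibrium there are therefore two possibilities.

- Some report within distance $K$ of $p$ has $a=1$. Then an entire unqualified atom is admitted.
- All qualified agents have $0<a<1$. Then unqualified mass at least $c/(2(1-c))$ is admitted, by Lemma 3.1.

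The equilibrium loss is at least the admitted unqualified mass. On the other hand, committing to $r(p)=s^2/K^2$ and to $r=0$ on the rest of $P$ gives
$$L_{\rm rand}\le\frac c2\Big(1-\frac{s^2}{K^2}\Big)+c\Pr(y=0,\ x\in P).$$

*Half-line.* Take $P=[0,\infty)$, $p=1$ and $s=2$, with mass $\delta\le c/2$ at $3$ and mass $1/2-\delta$ at $-1$. Every equilibrium loses at least $\delta$. The bound on $L_{\rm rand}$ tends to $c\delta$ as $K\downarrow2$.

*Bounded interval.* Let $s$ exceed the length of $P$, and give each unqualified atom mass $1/4$. Letting $K\downarrow s$ shows that $\rho_{\rm rand}=\infty$. For $K>2s$, the first possibility admits both atoms. Every equilibrium then loses at least $c/(2(1-c))$, while abstaining on all of $P$ costs $c/2$.

*Deterministic equilibria.* Take $P=[0,\infty)$, $p=s=1$ and $K=2$, now with three equal masses. A deterministic equilibrium would fall under the first possibility. This would give $\mathbb E[w\mathbf 1_S]\le(2c-1)/3<0$, contrary to Lemma 3.1. ∎

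## C Supplementaries of Section 5

Write $B(z,t)$ for the closed ball. Given $K$ and a closed set $N$, put
$$Z=\{z\in P:\operatorname{dist}(z,N)\ge K\},\qquad Q=Z+B(0,K).$$
Call $(N,K)$ an *obstruction* if there are $b\in\partial P\setminus N$ and $z_0\in Z\cap\operatorname{int}P$ such that $\|b-z_0\|=K$ and $b$ is a limit of points of $P\setminus Q$.

### C.1 Obstructions force unraveling

**Lemma C.1.** Let $(N,K)$ be an obstruction, and let $\nu$ be a probability measure with support $P\cap Q$. Consider a sequence of distributions in which the doubtful types lie in $N$ and the strong types have $\eta=1$. Suppose the strong part of each feature law has support $P$ and is at least $\nu/2$.

Then no corresponding sequence of equilibria has both admitted doubtful mass tending to $0$ and $U_m\to0$ pointwise on $N$.

*Proof.* Suppose one does. The functions $U_m=\sup_z(a_m(z)-k(\cdot,z))_+$ are bounded and $2/K$-Lipschitz. Pass to a locally uniform limit $U$, which vanishes on $N$.

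Call $(z,t)\in P\times[0,1]$ *available* if $t-k(\cdot,z)\le U$ everywhere, and call $B(z,K\sqrt t)$ its ball. Limits of pairs $(z_m,a_m(z_m))$ with $z_m\in P$ are available. If $(z,1)$ is available, then $z\in Z$.

*Step 1: $U=0$ on $P\cap\partial Q$.* By Lemma 3.1, the mass of strong agents with $a_m<1$ is at most $1/c$ times the admitted doubtful mass, so it tends to $0$. Each $x\in P\cap Q$ is therefore a limit of types $x_m$ having a best response $z_m$ with $a_m(z_m)=1$. A limit point $z$ of $(z_m)$ lies in $Z$, and $U(x)=1-k(x,z)$. For $x\in\partial Q$ this is at most $0$.

*Step 2: each $x\in P\setminus Q$ lies in an available ball that meets $N$.* No doubtful agent sends a report whose ball misses $N$. By (1), almost all such reports have $a_m=1$. So almost every strong agent sends a report in $P$ whose ball contains its type and either has radius $K$ or meets $N$.

Choose such types $x_m\to x$ and pass to a limit pair $(z,t)$. The value $t=1$ would imply $x\in Q$. Hence $t<1$, and the limit ball meets $N$.

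*Step 3: contradiction at $b$.* Take $x_j\to b$ in $P\setminus Q$, with balls $B_j$ from Step 2. Their radii are eventually bounded below, because $b\notin N$.

Since $U>0$ on $\operatorname{int}B_j$, the convex set $P\cap\operatorname{int}B_j$ misses $\partial Q$. It has points arbitrarily near $x_j\notin Q$, on the segment from $x_j$ to the center. It is therefore disjoint from $Q$.

A subsequential limit is a ball $B(z',t')$ that contains $b$, has $z'\in P$ and $t'>0$, and has interior disjoint from $P\cap Q$. As $b\in P\cap Q$, we get $\|b-z'\|=t'$. Put
$$v=\frac{z'-b}{t'}+\frac{z_0-b}{K}.$$

If $v=0$, then $b$ lies strictly between $z'\in P$ and $z_0\in\operatorname{int}P$, contradicting $b\in\partial P$. Otherwise $v$ has positive inner product with both of its unit summands. For small $\tau>0$, the point $b+\tau v$ then lies in the interiors of both $B(z',t')$ and $B(z_0,K)\subseteq Q$. It also lies in $P$ by convexity, which is again a contradiction. ∎

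### C.2 Proof of Theorem 5.1, part 1

Write $P^s=P+B(0,s)$. We find $K,s>0$ and a nonempty open set $O$ disjoint from $P^s$ such that, for $N=\bar O$,
$$\emptyset\ne Z\subset\operatorname{int}P,\qquad P\not\subseteq Q,\qquad \partial Q\not\subseteq P,\qquad \partial Q\text{ is connected}. \tag{5}$$

**Case 1: $P$ has finite inradius $R$.** Choose $z_0\in\operatorname{int}P$, $K$ and $s$ so that $P\not\subseteq B(z_0,K)$ and $P^s$ contains no half-ball of radius $K$.

- If $P$ is unbounded, take $s=1$ and $K>2(R+1)$. This works because $P^s$ has inradius $R+s$.
- If $P$ has diameter $\Delta<\infty$, take $K=3\Delta/4$, $s=\Delta/8$, and $z_0$ within $\Delta/8$ of an endpoint of a diameter. This works because $P^s$ has diameter less than $2K$.

Let $O$ be the complement of $P^s\cup B(z_0,K)$. Then $z_0\in Z$. For any other $z\in Z$, the hemisphere of $\partial B(z,K)$ facing away from $z_0$ misses both $O$ and $B(z_0,K)$. Its convex hull would be a half-ball in $P^s$. Hence $Z=\{z_0\}$ and $Q=B(z_0,K)$, which gives (5).

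**Case 2: $P$ contains arbitrarily large balls.** Let $P_t=\{z:B(z,t)\subseteq P\}$, a nonempty closed convex set.

For some $t>0$ we have $P\ne P_t+B(0,t)$. Otherwise, fix $x\in\partial P$ with an inner unit normal $v$. The only ball of radius $t$ in $P$ that can contain $x$ is $B(x+tv,t)$. These balls exhaust the open supporting half-space, so $P$ would be a half-space.

Choose $s>0$ so small that $P\not\subseteq P_t+B(0,t+s)$. Put $K=t+s$ and $O=\mathbb R^d\setminus P^s$. Comparing support functions gives $Z=P_t$.

The convex set $Q\subseteq P^s$ contains arbitrarily large balls. It is thus not a slab, and so its boundary is connected. Finally, some ball $B(z,t)\subseteq P$ touches $\partial P$, at $z+tv$ say. Then $z+Kv\in Q$ is at distance $s$ from $P$, so it lies in $\partial Q\setminus P$. This gives (5).

**The obstruction.** A segment from $Z$ to a point of $P\setminus Q$ crosses $\partial Q$ inside $\operatorname{int}P$. So $\partial Q\cap\operatorname{int}P$ is a nonempty, proper, relatively open subset of the connected set $\partial Q$. It has a relative boundary point $b$.

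This point lies in $\partial P\setminus N$ and is a limit of points of $P\setminus Q$. Together with its nearest point in $Z$, it shows that $(N,K)$ is an obstruction.

**The distribution.** Each of $P\cap Q$, $P$ and $N$ is the closure of its interior. Choose probability measures $\nu_1,\nu_2,\nu_3$ with densities and with these respective supports. Let $y=f(x)$ and
$$\mu=\tfrac12\nu_1+\varepsilon\nu_2+(\tfrac12-\varepsilon)\nu_3 .$$
Accepting exactly the positive reports in $Z$ admits all of $P\cap Q$ and nobody in $O$. Hence $L_{\rm det}\le c\varepsilon$.

Suppose that equilibria for some $\varepsilon_m\in(0,1/4]$ had losses tending to $0$. The admitted doubtful mass would tend to $0$. Since the $U_m$ are uniformly Lipschitz and $\nu_3$ has support $N$, this forces $U_m\to0$ on $N$, contrary to Lemma C.1. ∎

### C.3 Proof of Theorem 5.1, part 2

Let $P=\{x_1\ge0\}$, $K=5$, $n=4e_1$ and $N=\{x_1\le-1\}\cup\{n\}$. Then $Z=\{n+v:v_1\ge0,\ \|v\|\ge5\}$. For $n+v\in Z$ and $0\le\tau<2$,
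$$\|n+v-\tau e_2\|^2\ge16+\|v-\tau e_2\|^2\ge16+(5-\tau)^2>25 .$$
Thus $\tau e_2\in P\setminus Q$. The points $b=2e_2$ and $z_0=4e_1+5e_2$ show that $(N,K)$ is an obstruction.

Take $\nu_1,\nu_2,\nu_3$ with densities and with supports $P\cap Q$, $P$ and $\{x_1\le-1\}$. Let $\mu$ consist of an atom of mass $\delta$ at $n$ together with
$$\tfrac12\nu_1+\delta^2\nu_2+(\tfrac12-\delta-\delta^2)\nu_3 .$$
Set $\eta(n)=1-M$, $\eta=1$ on the rest of $P$, and $\eta=0$ outside $P$. Accepting exactly the positive reports in $Z$, with the indifferent type $n$ staying in place, gives $L_{\rm det}\le c\delta+c\delta^2$.

By Lemma 3.1, an equilibrium loses at least $M$ times its admitted doubtful mass. Suppose there were equilibria with $L<M\delta$ along a sequence $\delta\to0$. Their admitted doubtful mass would be less than $\delta$. Part of the atom would not be admitted, so $U_m(n)=0$. As in part 1, $U_m\to0$ on $\{x_1\le-1\}$. This contradicts Lemma C.1. ∎
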